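# The Cost of Separating Hazard Variables from Censoring Variables in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a misspecified Cox model, the support of the pseudo-true parameter can be confined to the variables that influence either failure or censoring. We ask what it costs any procedure to tell these two kinds of variables apart. The hazard is an arbitrary bounded function of time, a binary treatment and $k$ unknown coordinates of a high dimensional binary covariate. Censoring may depend on every variable. When $2^k=n^{\kappa}$, the smallest detectable treatment effect is of order $n^{-1/2}$ for $\kappa<1$, equals $n^{-1+3\kappa/4+o(1)}$ for $1<\kappa<4/3$, and does not tend to zero for $\kappa>4/3$. The minimax exponent therefore jumps from $1/2$ to $1/4$ at $\kappa=1$, even in a randomized trial with arbitrarily light dropout. If the $k$ coordinates are known, there is no jump and detection remains possible for all $\kappa<2$.

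**Keywords:** covariate-dependent censoring, high dimension, minimax testing, pseudo-true parameter, robust inference

## 1 Introduction

Survival studies often record many more covariates than subjects, and the Cox model then serves as a working model only. Its estimator targets a pseudo-true parameter $\beta_0$ (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). Kong, Yu, Zhang and Cheng (2018) developed high dimensional inference for this parameter. Under a condition on the design, they also showed that its support $S_0$ satisfies
$$S_0\subseteq S_{\lambda_0}\cup S_{C_0},\tag{1}$$
where $S_{\lambda_0}$ and $S_{C_0}$ collect the variables that influence the true hazard and the censoring distribution. No functional form is needed for the hazard. The second set cannot be removed from (1), in line with the low dimensional findings of DiRienzo and Lagakos (2001).

The set of scientific interest, however, is $S_{\lambda_0}$. We therefore ask how well *any* procedure can decide whether a given variable belongs to $S_{\lambda_0}$, when this set is small but unknown and $S_{C_0}$ is unrestricted. Some restriction is needed, in view of Robins and Ritov (1997) and Shah and Peters (2020). Van Lancker et al. (2020) select variables through Cox models for failure and censoring. Martinussen et al. (2026) allow flexible estimators of both distributions, subject to rate conditions. Our only structural assumption is sparsity of the true hazard.

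The closest results concern uncensored data. With $D$ known strata, Zeng et al. (2024) estimate a homogeneous effect with error $n^{-1/2}+D^{1/2}/n$. For a noiseless function of $k$ unknown bits among $p$, Beretta et al. (2025) show that feature selection takes about $\{2^k\log\binom pk\}^{1/2}+\log\binom pk$ observations. Choo et al. (2024) give sufficient sample sizes for finding a small adjustment set inside a large one. The first two results suggest that an unknown support should cost only logarithmic factors, so that about $2^{k/2}$ subjects would detect a fixed effect.

We show that about $2^{3k/4}$ subjects are necessary and sufficient for a small fixed effect, and that the minimax exponent is discontinuous at $2^k=n$. To our knowledge, neither phenomenon has been found before, with or without censoring. Below the discontinuity, a balanced log-rank test attains the rate $n^{-1/2}$ with no logarithmic loss. Above it, the optimal exponent is attained by a test built on chains of four subjects. Both tests have guaranteed size in finite samples, and neither estimates the censoring distribution. The lower bound matches moments indexed by trees and shows that no comparison of three or fewer subjects can replace these chains.

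## 2 Robust tests over unknown supports

Let $X=(Z,W)$, where $Z\in\{0,1\}$ is the variable under test, called the treatment, and $W\in\{0,1\}^p$. For a failure time $T$ and a censoring time $C\le1$, put $Y=\min(T,C)$ and $\Delta=1(T\le C)$. The data are $n$ independent copies of $(Y,\Delta,X)$. Write $R_i(t)=1(Y_i\ge t)$ and $N_i(t)=\Delta_i1(Y_i\le t)$. With $\lambda_0(t\mid z,w)$ the true hazard on $[0,1]$, we test
$$\mathcal H_0:\quad\lambda_0(t\mid1,w)=\lambda_0(t\mid0,w)\ \text{ for all }t,w,$$
which says that $Z\notin S_{\lambda_0}$, against
$$\mathcal H_1(\rho):\quad\lambda_0(t\mid1,w)-\lambda_0(t\mid0,w)\ge\delta(t)\ \text{ for all }t,w,\ \text{ for some }\delta\ge0\text{ with }\int_0^1\delta\ge\rho .$$
The effect may thus be heterogeneous or delayed.

Fix $\alpha\in(0,1/4]$, and let $K$ be the bound in Assumptions 1 and 2 below. Let $\mathcal S$ be the family of $k$-subsets of $\{1,\dots,p\}$, and set
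$$D=2^k,\qquad \bar D=\max(D,10n),\qquad L=\log(8|\mathcal S|/\alpha),\qquad r=D\log\{e(1+n/D)\}+L .$$
A *cell* of $S\in\mathcal S$ is the set of subjects with a given value of $W_S$. Both tests compare a candidate null support $S$ with a candidate alternative support $S'$. They reject if every $S$ is refuted by some $S'$. This way of combining pairwise tests is classical; see Goldenshluger et al. (2015).

**The balanced log-rank test.** Call $a\in[0,1]^n$ *balanced* for $P=(S,S')$ if the numbers $(2Z_i-1)a_i$ sum to zero over each cell of $S$ and each cell of $S'$. At time $t$, choose vectors $a(t)$ and $\{a^P(t):P\in\mathcal S^2\}$ in $[0,1]^n$, all vanishing outside the risk set, to
$$\text{maximize }\ \min_P\sum_{i}a_i^P\quad\text{subject to }a^P\text{ balanced for }P\text{ and }\|a^P-a\|_2^2\le r\text{ for all }P.\tag{2}$$
The feasible set is compact and contains zero. Ties are broken by a fixed rule depending on the covariates and the risk set, so the weights are predictable. Define
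$$U_P=\sum_{i=1}^n\int_0^1(2Z_i-1)a_i^P(t)\,dN_i(t),$$
and reject when
$$\min_S\max_{S'}U_{(S,S')}>u_n:=(4Kn/\alpha)^{1/2}+(2KrL)^{1/2}+L.\tag{3}$$
Orthogonalizing within risk sets goes back to Aalen (1989), and the weights in our analysis are related to the overlap weights of Li et al. (2018). The common centre $a$ in (2) removes the multiplicity penalty from the leading term of $u_n$.

**The quartet test.** For two subjects, define the signed measure
$$\psi_{ij}(dt)=R_i(t)R_j(t)\{dN_i(t)-dN_j(t)\}.$$
This is the matched pair comparison of Holt and Prentice (1974), and its total variation is at most one. A *quartet* for $(S,S')$ is a tuple $(i_0,i_1,i_2,i_3)$ of distinct subjects with
$$W_{i_0,S'}=W_{i_1,S'},\qquad W_{i_1,S}=W_{i_2,S},\qquad W_{i_2,S'}=W_{i_3,S'}.$$
Its score is
$$1(Z_{i_0}=Z_{i_1}\ne Z_{i_2}=Z_{i_3})\iint_{[0,1]^2} e^{-32K\max(s,t)}\,\psi_{i_0i_3}(ds)\,\psi_{i_1i_2}(dt).\tag{4}$$
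Using $W_1,\dots,W_n$ only, select a largest family of disjoint quartets, and denote its size by $Q_{S,S'}$. Let $V_{S,S'}$ be the sum of their scores divided by $Q_{S,S'}^{1/2}$, with $0/0=0$. We reject when
$$\min_S\max_{S'}V_{S,S'}>(2L)^{1/2}.\tag{5}$$
If the null holds with support $S$, the two inner subjects have equal hazards. If the alternative holds with support $S'$, the outer pair reproduces the hazards of the inner pair.

## 3 Theoretical properties

### 3.1 Pseudo-true Parameter

We first note that the working Cox model does not answer our question, even with independent covariates.

**Example 1.** Let $X$ be uniform and put $\chi=(-1)^{W_1+W_2}$. Take the failure hazard $2+\chi$ and the censoring hazard $2-(2Z-1)\chi$. The parameter $\beta_0$ is the unique minimizer of the limiting negative log partial likelihood. The law of the data is unchanged by flipping $W_1$ and $W_2$ together, or by flipping any other $W_j$. Hence all coefficients of $W$ vanish. The derivative at zero in the direction of $Z$ is
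$$-\int_0^1\mathbb P(Y\ge t)\operatorname{cov}(Z,\chi\mid Y\ge t)\,dt,$$
which is negative because $\mathbb P(Z=1\mid W,Y\ge t)=1/(1+e^{-2t\chi})$. Thus $S_0=\{Z\}$, whereas $S_{\lambda_0}=\{W_1,W_2\}$.

### 3.2 Size and Power

The following conditions are in force throughout, with a fixed $K\ge6$.

**Assumption 1.** Given $X$, the times $T$ and $C$ are independent. They have conditional hazards bounded by $K$ on $[0,1]$ and $[0,1)$, respectively.

**Assumption 2.** $\mathbb P(Z=z\mid W)\ge1/K$ for $z=0,1$.

**Assumption 3.** For some unknown $S^*\in\mathcal S$, the hazard $\lambda_0(t\mid z,w)$ depends on $w$ only through $w_{S^*}$.

The law of $W$ is arbitrary, and neither treatment nor censoring has to follow a sparse model. Assumptions 1 and 2 imply $\mathbb P(Z=z,Y\ge1\mid W)\ge\xi:=e^{-2K}/K$.

Lemma 1 shows that exact balance retains a fixed fraction of the sample when $D$ and $L$ are small relative to $n$. Lemma 2 counts quartets under an arbitrary design. Lemma 3 shows that the mean of (4) is bounded below by a square, although the four subjects have different censoring distributions and their hazards may cross.

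**Lemma 1.** *Let $v(t)$ be the value of (2). If $r\le\xi^3n/4$, then $\inf_{t\le1}v(t)\ge\xi^2n/2$ with probability at least $1-\alpha/4$.*

**Lemma 2.** *There is an absolute constant $c>0$ such that, for $n\ge4$ and all $S,S'\in\mathcal S$,*
$$\mathbb P(Q_{S,S'}<cn^4/\bar D^3)\le\exp(-cn^4/\bar D^3).$$
*The same holds for the largest number of disjoint pairs lying within cells of $S$, with $n^2/\bar D$ in place of $n^4/\bar D^3$.*

**Lemma 3.** *Let $w_1,w_2$ be absolutely continuous on $[0,1]$, with $w_j(0)=1$ and $0\le-w_j'\le4Kw_j$. For every integrable $h$,*
$$\iint_{[0,1]^2} e^{-32K\max(s,t)}w_1(s)h(s)\,w_2(t)h(t)\,ds\,dt\ \ge\ \frac{e^{-40K}}2\Big(\int_0^1h\Big)^2 .$$

In the next two theorems, $c_1$ and $c_2$ depend only on $K$ and $\alpha$.

**Theorem 1.** *The test (3) has size at most $\alpha$. If $r\le\xi^3n/4$, it has power at least $1-\alpha$ on $\mathcal H_1(\rho)$ whenever*
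$$\rho\ge c_1\{n^{-1/2}+(rL)^{1/2}/n\}.$$

**Theorem 2.** *(a) The test (5) has size at most $\alpha$. It has power at least $1-\alpha$ on $\mathcal H_1(\rho)$ whenever*
$$\rho\ge c_2L^{1/4}\bar D^{3/4}/n .$$
*(b) If $S^*$ is known, a matched pair test has these error bounds whenever $\rho\ge c_2\bar D^{1/2}/n$.*

Part (b) is the censored analogue of the rate of Zeng et al. (2024) and serves as our benchmark.

### 3.3 Minimax Separation

Let $\rho^*$ be the infimum of those $\rho$ for which some test has size at most $\alpha$ on $\mathcal H_0$ and power at least $1-\alpha$ on $\mathcal H_1(\rho)$, uniformly under Assumptions 1–3. The next theorem shows that the polynomial gap between the two parts of Theorem 2 is unavoidable. Its proof uses only two candidate supports.

**Theorem 3.** *Fix $\nu>0$ and $\varepsilon\in(0,1/4]$. There is $c=c(\nu,\varepsilon)>0$ such that the following hold for all large $n$, whenever $p\ge2k$ and $D\ge n^{1+\nu}$.*

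*(a) We have $\rho^*\ge c\min(1,D^{3/4}/n)$, even if $Z$ is known to be a fair coin independent of $W$ and $\mathbb P(C<1\mid X)\le\varepsilon$.*

*(b) If $K$ exceeds an absolute constant, the same bound holds when $X$ is known to be uniform on $\{0,1\}^{p+1}$.*

*(c) If $X$ is known to be uniform and also $\mathbb P(C<1\mid X)\le\varepsilon$, then $\rho^*\ge c\min(1,D^{1/4}/n^{1/2})$.*

Together, the three theorems give our main result.

**Corollary 1.** *Suppose that $p\ge2k$, $\log p\le n^{o(1)}$ and $k/\log_2n\to\kappa$.*

*(i) If $\kappa<1$, then $\rho^*\asymp n^{-1/2}$.*

*(ii) If $1<\kappa<4/3$, then $\rho^*=n^{-1+3\kappa/4+o(1)}$.*

*(iii) If $\kappa>4/3$, there is a constant $\rho_0>0$ such that the minimum power of any test on $\mathcal H_1(\rho_0)$ exceeds its size by at most $o(1)$.*

The proofs suggest the following picture. Regard each subject as an edge joining its cell of $S$ to its cell of $S'$. Balanced weights live on the cycles of this bipartite graph. Cycles are abundant when $D\ll n$ and can be absent when $D\gg n$. On a tree, any pattern of treatment effects is a difference of two cell effects, so first order information is lost. This causes the jump. Higher order discrepancies can also be cancelled on trees with at most three edges. What remains is about $n^4/D^3$ components with four edges, each carrying information of order $\rho^4$.

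## 4 Numerical comparison

Table 1 evaluates the exponents; no simulation is involved. Its first row concerns a fair coin $Z$, independent of $W$, that is known not to influence censoring. In that case $\mathbb P(Y\ge1\mid Z=0)-\mathbb P(Y\ge1\mid Z=1)$ vanishes under $\mathcal H_0$ and is at least $e^{-2K}(1-e^{-\rho})$ under $\mathcal H_1(\rho)$. Comparing two proportions then suffices for every $k$.

**Table 1.** Exponent $\gamma$ in the detectable effect $n^{-\gamma+o(1)}$. The first two rows are attainable values, and the last row is minimax.

| | $\kappa=0.98$ | $\kappa=1.02$ | $\kappa=1.2$ | $\kappa=1.5$ |
|---|---|---|---|---|
| $Z$ randomized, $Z\notin S_{C_0}$ | 0.5 | 0.5 | 0.5 | 0.5 |
| $S_{C_0}$ arbitrary, $S^*$ known | 0.5 | 0.49 | 0.4 | 0.25 |
| $S_{C_0}$ arbitrary, $S^*$ unknown | 0.5 | 0.235 | 0.1 | 0 |

In the middle regime our bounds differ by a factor of order $L^{1/4}$. We do not describe the whole window $D=n^{1+o(1)}$, or the exact exponent under both restrictions in Theorem 3(c), where we show only that the jump persists. The least favourable alternatives have a delayed effect, so the lower bounds are not claimed for the subclass with a constant hazard ratio. Both tests enumerate $\mathcal S$ and use conservative constants, and their purpose is to establish the rates.

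## Appendix

### A.1 Notations

A *tree* $\tau$ is a finite tree with $|\tau|\ge1$ edges, in which each edge $e$ joins a left vertex $e^-$ to a right vertex $e^+$ and carries a mark $z_e\in\{0,1\}$. Isomorphisms preserve sides and marks. A function of a tree with a distinguished vertex, edge or edge set is *invariant* if isomorphisms preserve it.

A *kernel* on a finite set $\mathcal U$ is a pair $G=(G_0,G_1)$ of real functions on $\mathcal U^2$. Give the vertices $x$ of $\tau$ independent uniform labels $u_x\in\mathcal U$, and put
$$G_\tau=\prod_{e}G_{z_e}(u_{e^-},u_{e^+}),\qquad t_{\tau,x}(u)=\mathbb E(G_\tau\mid u_x=u).$$
Call $G$ *$m$-free* if, for each of the two sides, the functions $t_{\tau,x}$ are linearly independent as $(\tau,x)$ runs over the isomorphism classes with $|\tau|\le m$ and $x$ on that side. For functions $f,g$ on $\mathcal U$ and a set $I$ of edges, define
$$d_\theta(\tau,I;G,f,g)=\mathbb E\Big[G_\tau\Big\{\prod_{e\in I}f(u_{e^-})-\prod_{e\in I}\big(g(u_{e^+})+\theta z_e\big)\Big\}\Big].$$

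### A.2 Technical Lemmas

Part (i) below is a rooted, marked version of the familiar linear independence of homomorphism densities (Lovász, 2012).

**Lemma 4.** *Let $m\ge1$.*

*(i) An $m$-free kernel exists.*

*(ii) If $G$ is a kernel on $\mathcal U$ and $J$ is $m$-free on $\mathcal U'$, then the kernel $G+\zeta J$ on $\mathcal U\times\mathcal U'$ is $m$-free for all but finitely many $\zeta$. In particular, there are $m$-free kernels with values in any given open interval.*

*(iii) If $G$ is $m$-free and $w(\tau,e)$ is invariant, there are $f,g$ such that*
$$\mathbb E[G_\tau\{f(u_{e^-})-g(u_{e^+})\}]=w(\tau,e)\qquad\text{for all }|\tau|\le m,\ e\in\tau .$$

*Proof.* (i) On $\mathcal U=\{1,\dots,m\}$, regard $t_{\tau,x}(1)$ as a polynomial in the entries of $G$. Its coefficients are nonnegative. A labelling that is injective on each side gives a monomial whose variables form a copy of $(\tau,x)$ rooted at $1$. Suppose that this monomial also occurs in $t_{\tau',x'}(1)$, with $x'$ on the same side as $x$. Then some labelling maps the edges of $\tau'$ bijectively onto that copy. Both trees have $|\tau|+1$ vertices, so this map is an isomorphism of rooted trees. The polynomials for each side are therefore linearly independent.

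Choose finitely many kernels $G^{(1)},\dots,G^{(s)}$ at which their evaluations remain linearly independent, for both sides. Form the block diagonal kernel with these blocks. Since $\tau$ is connected, the value of $t_{\tau,x}$ at label $1$ of block $j$ is $s^{-|\tau|}$ times its value under $G^{(j)}$. This kernel is $m$-free.

(ii) Freeness is preserved by lifting $J$ to the product set and by multiplying a kernel by a nonzero scalar. For each side, a suitable minor of the matrix $\{t_{\tau,x}(u)\}$ of $J+\zeta^{-1}G$ is a polynomial in $\zeta^{-1}$ with nonzero constant term. It has finitely many zeros. For the last claim, take $G$ constant and $\zeta$ small.

(iii) On a tree there is exactly one vertex function $\phi_\tau$ with sum zero and $\phi_\tau(e^-)-\phi_\tau(e^+)=w(\tau,e)$ for all $e$. By uniqueness it is invariant. Freeness lets us solve $\mathbb E\{f(u)t_{\tau,x}(u)\}=\phi_\tau(x)$ simultaneously for all left-rooted classes, and likewise for $g$ on the right. ∎

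**Lemma 5.** *For each $\varepsilon\in(0,1/4]$ there is $\eta>0$ such that the following hold for every $m\ge3$.*

*(i) There are $G,f,g$ with $\eta\le G_z\le3/4$ and $|G_1/G_0-1|<\varepsilon/2$, such that $d_1(\tau,I;G,f,g)=0$ whenever $|\tau|\le3$, and also whenever $|\tau|\le m$ and $|I|=1$.*

*(ii) There are $G,f,g$ with $1-\varepsilon<G_z<1$, such that $d_1(\tau,I;G,f,g)=0$ whenever $|\tau|\le m$ and $|I|=1$.*

*Proof.* For any $m$-free $G$, Lemma 4(iii) with $w(\tau,e)=z_e\mathbb EG_\tau$ gives $f^*,g^*$ satisfying
$$d_1(\tau,\{e\};G,f^*,g^*)=0\qquad(|\tau|\le m).\tag{6}$$
Together with Lemma 4(ii), this proves (ii).

For (i), call a zero of a polynomial map *regular* if the derivative there is surjective. By the implicit function theorem, a map with a regular zero still has one after a sufficiently small change of its coefficients.

*Step 1: a regular zero without treatment effect.* Let $F$ be a $3$-free kernel on a set $\mathcal U_0$, with values in $(1/4,1/4+\varepsilon/16)$. On $\{-1,0,1\}\times\mathcal U_0$ define
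$$G^\eta_z\{(\ell,u),(\ell',u')\}=2\eta+1(\ell=\ell')F_z(u,u').$$
Let $\mathcal V$ be the space of pairs $(f,g)$ with $\sum_\ell f(\ell,u)=\sum_\ell g(\ell,u)=0$ for all $u$. For $(f,g)\in\mathcal V$, let $\Phi_G(f,g)$ list the numbers $d_0(\tau,I;G,f,g)$ over the isomorphism classes of $(\tau,I)$ with $2\le|I|\le|\tau|\le3$.

When $\eta=0$, the product $G^0_\tau$ vanishes unless all vertices have the same $\ell$. Hence $f(\ell,u)=g(\ell,u)=\ell$ is a zero of $\Phi_{G^0}$. The derivative there in a direction $(\dot f,\dot g)$ has coordinates
$$3^{-|\tau|-1}\sum_{e\in I}\{w_1(\tau,e)+(-1)^{|I|-1}w_{-1}(\tau,e)\},\tag{7}$$
where $w_\ell(\tau,e)=\mathbb E[F_\tau\{\dot f(\ell,u_{e^-})-\dot g(\ell,u_{e^+})\}]$. The values of $\dot f,\dot g$ at $\ell=\pm1$ are unrestricted, because those at $\ell=0$ can enforce the zero sums. By Lemma 4(iii), $w_1-w_{-1}$ and $w_1+w_{-1}$ can be any two invariant functions. The first controls the coordinates with $|I|=2$, and the second those with $|I|=3$.

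It remains to write a given invariant array $b(\tau,I)$, with $|I|$ fixed, as $\sum_{e\in I}w(\tau,e)$ for an invariant $w$. If $|I|=|\tau|$, take $w(\tau,e)=b(\tau,I)/|I|$. The only other case is $|\tau|=3$ and $|I|=2$, where we take
$$w(\tau,e)=\tfrac12\sum_{|I|=2}b(\tau,I)-b(\tau,\tau\setminus\{e\}).$$
Thus (7) is surjective.

*Step 2: positivity and freeness.* Fix $\eta\in(0,1/8]$ so small that $\Phi_{G^\eta}$ has a regular zero in $\mathcal V$. This choice does not involve $m$. Put $G=G^\eta+\zeta J$ with $J$ an $m$-free kernel, and let members of $\mathcal V$ ignore the new label coordinate. By Lemma 4(ii), we can choose $\zeta$ so small that $G$ is $m$-free, obeys the bounds in (i), and leaves $\Phi_G$ with a regular zero in $\mathcal V$.

*Step 3: adding the effect.* Take $f^*,g^*$ from (6) for this $G$. For a small $\theta>0$, the regular zero persists and yields $(f_1,g_1)\in\mathcal V$ such that
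$$d_\theta(\tau,I;G,f_1+\theta f^*,g_1+\theta g^*)=0\tag{8}$$
whenever $2\le|I|\le|\tau|\le3$.

The kernel $G$ is unchanged when the same permutation is applied to $\ell$ and $\ell'$. Hence $t_{\tau,x}$ does not depend on $\ell$, and $\mathbb E\{G_\tau f_1(u_x)\}=\mathbb E\{G_\tau g_1(u_x)\}=0$ for every $(\tau,x)$. By (6), equation (8) therefore also holds when $|I|=1$ and $|\tau|\le m$. It is trivial for empty $I$. By homogeneity, $f=f_1/\theta+f^*$ and $g=g_1/\theta+g^*$ satisfy (i). ∎

### A.3 Proof of Lemma 1

Weights that are feasible at time $1$ are feasible at all earlier times, so it suffices to bound $v(1)$. Let $\mathcal R$ be the risk set at time $1$ and $n_1=|\mathcal R|$. Since $\mathbb P(Y\ge1)\ge2\xi$, Hoeffding's inequality gives $\mathbb P(n_1<\xi n)\le e^{-2\xi^2n}\le e^{-L}\le\alpha/8$.

Condition on $\mathcal R$ and all $W_i$. The coordinates of $Z_{\mathcal R}$ are then independent Bernoulli variables, with means $\pi_i\in[\xi,1-\xi]$.

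Fix $P=(S,S')$. For $x\in[0,1]^{\mathcal R}$, let $s(x)$ list the sums of $x$ over the cells of $S$ and of $S'$. On binary vectors, $s$ takes at most $\binom{n+D}D^2\le e^{2(r-L)}$ values. Each such value defines a compact convex fibre $\mathcal K\subseteq[0,1]^{\mathcal R}$. If $\operatorname{dist}(\pi,\mathcal K)>r^{1/2}$, there is a unit vector $b$ with $b^T(x-\pi)>r^{1/2}$ on $\mathcal K$. Hoeffding's inequality then gives $\mathbb P(Z_{\mathcal R}\in\mathcal K)\le e^{-2r}$.

Take a union bound over fibres and over $P$. Outside an event of probability $|\mathcal S|^2e^{-2L}\le\alpha/8$, every $P$ has some $x^P\in[0,1]^{\mathcal R}$ with
$$s(x^P)=s(Z_{\mathcal R}),\qquad\|x^P-\pi\|_2^2\le r .$$
For $i\in\mathcal R$, put $a_i=|Z_i-\pi_i|$ and $a_i^P=|Z_i-x_i^P|$. Then $(2Z_i-1)a^P_i=Z_i-x_i^P$, so $a^P$ is balanced, and $\|a^P-a\|_2=\|x^P-\pi\|_2$. When $n_1\ge\xi n$,
$$\sum_ia_i^P\ge\xi n_1-(n_1r)^{1/2}\ge\xi n_1/2\ge\xi^2n/2 .\qquad∎$$

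### A.4 Proof of Lemma 2

Using independent auxiliary randomization, split each value of $W_S$ of probability $q$ into $\lceil\bar Dq\rceil$ equally likely values. The refined variable $A$ takes at most $2\bar D$ values, each with probability at most $1/\bar D$. Refine $W_{S'}$ to $B$ in the same way. A quartet for $(A,B)$ is also one for $(S,S')$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb P(B_0=B_1,\,A_1=A_2,\,B_2=B_3)=\sum_a\Big\{\sum_b\mathbb P(A=a,B=b)\mathbb P(B=b)\Big\}^2\ge\frac{\{\sum_b\mathbb P(B=b)^2\}^2}{2\bar D}\ge(2\bar D)^{-3}.$$

A refined quartet uses at most five values of $A$ and $B$ in total. Call it isolated if no other subject has one of these values. This has conditional probability at least $1-5n/\bar D\ge1/2$. The subject sets of two isolated quartets are equal or disjoint, and each set has $24$ orderings. Writing $Q=Q_{S,S'}$, we obtain
$$\mathbb EQ\ge\frac{n(n-1)(n-2)(n-3)}{48(2\bar D)^3}.$$

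Let $Q^{(i)}$ be the count with subject $i$ removed. Then $0\le Q-Q^{(i)}\le1$ and $\sum_i(Q-Q^{(i)})\le4Q$. For a function of independent variables with these two properties, the self-bounding inequality of McDiarmid and Reed (2006) states that
$$\mathbb P(Q\le\mathbb EQ-x)\le\exp\Big\{-\frac{x^2}{2(4\mathbb EQ+x/3)}\Big\}.$$
Taking $x=\mathbb EQ/2$ proves the first claim. For pairs, use $\mathbb P(A_1=A_2)\ge(2\bar D)^{-1}$ in the same argument. ∎

### A.5 Proof of Lemma 3

We use the exponentially weighted norm familiar from Volterra equations. Put $H(t)=\int_0^th$ and $H_j(t)=\int_0^tw_jh$. Integration by parts gives $H_j=w_j(H+E_j)$, where
$$|E_j(t)|\le E(t):=4K\int_0^te^{4K(t-s)}|H(s)|\,ds.$$
With $\omega(t)=w_1(t)w_2(t)e^{-32Kt}$, it follows that
$$e^{-32Kt}H_1H_2\ge\omega(H^2-2|H|E-E^2)\ge\omega(H^2/2-3E^2).$$
Since $w_1w_2$ is nonincreasing,
$$\omega(t)^{1/2}E(t)\le4K\int_0^te^{-12K(t-s)}\omega(s)^{1/2}|H(s)|\,ds.$$
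Let $\mathcal I=\int_0^1\omega H^2$. Young's convolution inequality gives $\int_0^1\omega E^2\le\mathcal I/9$, and the Cauchy–Schwarz inequality gives $\omega(1)E(1)^2\le2K\mathcal I/3$. By Fubini's theorem, the double integral in the lemma equals
$$e^{-32K}H_1(1)H_2(1)+32K\int_0^1e^{-32Kt}H_1H_2\,dt\ \ge\ \tfrac12\omega(1)H(1)^2-2K\mathcal I+\tfrac{16}3K\mathcal I .$$
Finally, $\omega(1)\ge e^{-40K}$. ∎

### A.6 Proof of Theorem 1

Use the observed filtration, with all covariates revealed at time zero. The processes $M_i=N_i-\int_0^{\cdot}R_i\lambda_0(t\mid X_i)\,dt$ are orthogonal martingales without common jumps. Decompose $U_P=M+M^P+A^P$, where
$$M=\sum_i\int_0^1(2Z_i-1)a_i\,dM_i,\qquad M^P=\sum_i\int_0^1(2Z_i-1)(a_i^P-a_i)\,dM_i,$$
$$A^P=\int_0^1\sum_i(2Z_i-1)a_i^P(t)\lambda_0(t\mid X_i)\,dt.$$
Since $\mathbb EM^2\le Kn$, we have $|M|\le(4Kn/\alpha)^{1/2}$ with probability at least $1-\alpha/4$.

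The martingale ending in $M^P$ has jumps bounded by one and predictable variation at most $Kr$. Bernstein's inequality for such martingales (Shorack and Wellner, 1986, Appendix B) gives
$$\mathbb P(\pm M^P\ge x)\le\exp[-x^2/\{2(Kr+x/3)\}],$$
which is at most $e^{-L}$ at $x=(2KrL)^{1/2}+L$.

Under $\mathcal H_0$, the hazard is constant on each cell of $S^*$. Balance gives $A^{(S^*,S')}=0$ for all $S'$. The size is therefore at most $\alpha/4+|\mathcal S|e^{-L}<\alpha$.

Under $\mathcal H_1(\rho)$, take $P=(S,S^*)$. In each cell of $S^*$, the two arms carry equal total weight. Hence $A^P\ge\frac12\int_0^1\delta(t)v(t)\,dt$. By Lemma 1, with probability at least $1-\alpha$,
$$U_{(S,S^*)}\ge\xi^2n\rho/4-u_n\qquad\text{for all }S.$$
The test then rejects if $\rho>8u_n/(\xi^2n)$. Since $L\le(rL)^{1/2}$, the theorem follows. ∎

### A.7 Proof of Theorem 2

Write $\lambda_i(t)=\lambda_0(t\mid X_i)$ and $y_i(t)=\mathbb P(Y_i\ge t\mid X_i)$. Given all the $X_i$, the measure $\psi_{ij}$ has mean $y_iy_j(\lambda_i-\lambda_j)\,dt$, and measures of disjoint pairs are independent. By Assumption 1, the weight $y_iy_j$ meets the conditions of Lemma 3.

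(a) Given all the $W_i$, the scores of the selected quartets are independent and lie in $[-1,1]$. By Hoeffding's inequality, $V_{S,S'}$ deviates from its conditional mean by more than $(2L)^{1/2}$ in a specified direction with probability at most $e^{-L}$.

Under $\mathcal H_0$ with $S=S^*$, we have $\lambda_{i_1}=\lambda_{i_2}$, so every score has conditional mean zero. The size is at most $|\mathcal S|e^{-L}\le\alpha$.

Under $\mathcal H_1(\rho)$, take $S'=S^*$. Let $b=W_{i_1,S^*}$, $b'=W_{i_2,S^*}$ and $\Lambda(z,b)=\int_0^1\lambda_0(t\mid z,b)\,dt$. Each of the two treatment patterns in (4) has conditional probability at least $K^{-4}$. On either pattern, $\lambda_{i_0}-\lambda_{i_3}=\lambda_{i_1}-\lambda_{i_2}$. By Lemma 3, the conditional mean of a score is at least
$$\frac{e^{-40K}}{2K^4}\Big[\{\Lambda(1,b)-\Lambda(0,b')\}^2+\{\Lambda(1,b')-\Lambda(0,b)\}^2\Big]\ge\frac{e^{-40K}}{K^4}\rho^2,$$
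because the two differences add up to at least $2\rho$.

We may assume $\rho\le K$, since otherwise the alternative is empty. The condition on $\rho$ then gives $n^4/\bar D^3\ge(c_2/K)^4L$. For large $c_2$, this forces $n\ge4$ and makes the probability in Lemma 2 at most $e^{-L}$. With probability at least $1-2|\mathcal S|e^{-L}\ge1-\alpha$, we obtain for all $S$
$$V_{S,S^*}\ge K^{-4}e^{-40K}\rho^2(cn^4/\bar D^3)^{1/2}-(2L)^{1/2}>(2L)^{1/2}.$$

(b) Using the $W_i$ only, select a largest family of disjoint pairs within cells of $S^*$, and score each pair by $(Z_i-Z_j)\psi_{ij}([0,1])$. The conditional mean is zero under $\mathcal H_0$ and at least $2K^{-2}e^{-4K}\rho$ under $\mathcal H_1(\rho)$. Reject when the normalized sum exceeds $\{2\log(2/\alpha)\}^{1/2}$. Hoeffding's inequality and the second claim of Lemma 2 finish the proof as in (a). ∎

### A.8 Proof of Theorem 3

We compare two mixtures obtained by randomizing over cells, as in Robins et al. (2009), but here there are two crossed families of cells. Let $m=\max(3,\lceil2/\nu\rceil)$, and make the following choices.

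- For (a), take $G,f,g$ from Lemma 5(i), $\bar G=(1+\varepsilon/2)G_0$ and $j=4$.
- For (b), take them from Lemma 5(i) with $\varepsilon=1/4$, and put $\bar G=1$ and $j=4$.
- For (c), take them from Lemma 5(ii), and put $\bar G=1$ and $j=2$.

In each case $0<G_z<\bar G\le1$, and in (a) also $\bar G<1$. Choose $\sigma_0\in(0,1]$ with $\sigma_0|f|\le1/2$ and $\sigma_0(|g|+1)\le1/2$, and let $0<\sigma\le\sigma_0$. Implied constants below depend only on $\nu$ and $\varepsilon$.

*Step 1: an auxiliary experiment.* Let $X$ be uniform. Write $A$ for the first $k$ bits of $W$ and $B$ for the next $k$. As the prior, give every possible value $a$ of $A$ and $b$ of $B$ independent uniform labels $u_a,u_b$. Define $\mu=\sigma f(u_A)$ under the null and $\mu=\sigma\{g(u_B)+Z\}$ under the alternative. With kernels evaluated at $(u_A,u_B)$, draw an outcome $O\in\{*,0,+,-\}$ with probabilities
$$\mathbb P(O=*)=1-\bar G,\qquad\mathbb P(O=0)=\bar G-G_Z,\qquad\mathbb P(O=\pm)=G_Z(1\pm\mu)/2.\tag{9}$$
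Given the labels, we observe $n'$ independent copies of $(X,O)$. Here $n'=\lceil2n/\eta\rceil$ in (a), and $n'=n$ otherwise.

*Step 2: conversion to survival data.* Discard the subjects with $O=*$ and keep the first $n$ others. Fewer than $n$ remain with probability $o(1)$, uniformly in the labels. For each retained subject, draw a standard exponential $E$ and an independent $U$ uniform on $(0,1/2)$, and set
$$(Y,\Delta)=\begin{cases}(\min(E,U),\,1(E\le U))&O=0,\\(E,1)&O=\pm,\ E\le1/2,\\(1/2+U,1)&O=+,\ E>1/2,\\(1,0)&O=-,\ E>1/2.\end{cases}$$
This conversion uses neither the labels nor the hypothesis.

Given the labels, the output is within $o(1)$ in total variation of an i.i.d. sample from the following model. The law of $W$ is proportional to $\bar G$, and $Z$ is an independent fair coin. Given $X$, the times $T$ and $C$ are independent. The time $C$ equals $1$ with probability $q=G_Z/\bar G$ and is otherwise uniform on $(0,1/2)$. The failure hazard is $1$ on $[0,1/2]$ and
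$$\lambda_0(t\mid X)=\frac{1+\mu}{1-(1+\mu)(t-1/2)},\qquad 1/2<t\le1 .$$
For $|\mu|\le1/2$, this expression is at most $6$ and its derivative in $\mu$ is at least $1$. The null laws therefore satisfy $\mathcal H_0$ with $S^*=\{1,\dots,k\}$. The alternative laws satisfy $\mathcal H_1(\sigma/2)$ with $S^*=\{k+1,\dots,2k\}$.

The censoring hazard is at most $2(1-q)/q$. In (a) and (c), $q\ge1-\varepsilon$, so this hazard is below $1$. In (b) it is at most the absolute constant $2/\eta$. In (b) and (c), $X$ is uniform. All the required restrictions hold, and it suffices to compare the two mixtures in the auxiliary experiment.

*Step 3: the graph of the sample.* Let subject $i$ be an edge from $A_i$ to $B_i$ with mark $Z_i$, in a bipartite multigraph with $D$ vertices on each side. The expected number of cycles, including double edges, is at most $\sum_{l\ge1}(n'/D)^{2l}=o(1)$.

A connected set of $l$ edges can be ordered so that each edge after the first meets an earlier one. For $l\le m+1$, the expected number of such sets is thus $O(n^l/D^{l-1})$. This is $O(1/n)$ at $l=m+1$. With probability $1-o(1)$, every component is therefore a tree with at most $m$ edges. Also, the expected number of components with at least $j$ edges is $O(n^j/D^{j-1})$.

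*Step 4: comparison on a component.* The $X_i$ have the same law under both mixtures. Given them, outcomes in different components are independent, since they involve disjoint sets of labels.

Consider a tree component $\tau$ with $|\tau|\le m$. The probability of an outcome vector is the expectation over labels of a product of the factors in (9). Multiplying out gives a linear combination, with the same coefficients under both hypotheses, of terms
$$\mathbb E\Big(G_\varphi\prod_{e\in I}\mu_e\Big).$$
Here $\varphi$ is a subforest of $\tau$ and $I\subseteq\varphi$. In (a), an edge outside $I$ is re-marked $0$ if it contributes a factor $\bar G$. Each term factorizes over the components of $\varphi$.

By Lemma 5, all terms agree under the two hypotheses when $|\tau|<j$. For $j\le|\tau|\le m$, the terms with $|I|\le1$ agree and the others are $O(\sigma^2)$. The outcome probabilities in (9) are bounded away from zero, apart from the outcome $*$ in (b) and (c), which never occurs. Hence the chi-squared divergence on $\tau$, and so the Kullback–Leibler divergence, is zero for $|\tau|<j$ and $O(\sigma^4)$ otherwise.

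Add these divergences over components, and apply Pinsker's and Jensen's inequalities. The total variation distance between the two mixtures is at most
$$o(1)+O\big\{\sigma^2(n^j/D^{j-1})^{1/2}\big\}.\tag{10}$$
Take $\sigma$ to be a small constant multiple of $\min\{1,(D^{j-1}/n^j)^{1/4}\}$. Then (10) is below $1/2\le1-2\alpha$ for large $n$, so no test has both errors at most $\alpha$. Thus $\rho^*\ge\sigma/2$. The choice $j=4$ gives (a) and (b), and $j=2$ gives (c). ∎

### A.9 Proof of Corollary 1

We have $L=n^{o(1)}$. If $\kappa<1$, then $rL=o(n)$, and Theorem 1 gives $\rho^*=O(n^{-1/2})$. For the reverse bound, use the survival model of Section A.8 with uniform $X$ and $q=1$, and compare $\mu=0$ with $\mu=\sigma Z$. The divergence per subject is at most $\sigma^2$, so $\rho^*$ is at least a constant multiple of $n^{-1/2}$.

Part (ii) combines Theorems 2(a) and 3(a). For (iii), take $\sigma=\sigma_0$ and $j=4$ in (10), which tends to zero because $n^4/D^3\to0$. The claim follows with $\rho_0=\sigma_0/2$. ∎
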